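\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\sets}{\mathcal{S}}
\newcommand{\res}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\bQ}{\overline{\mathsf{Q}}}
\newcommand{\vhat}{\hat V}
\newcommand{\up}{^{\uparrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{Mean Field Equilibria for Competitive Exploration under Congestion:\\
Sharp Finite-System Guarantees and Non-Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Yang, Iyer and Frazier in which agents move among
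locations and share the randomly varying resources they find there. These
authors proved that an infinite version of the game has a threshold mean
field equilibrium. We extend their theorem to the finite game, with $K$
locations and proportionally many agents, for any finite irreducible
resource chain and any bounded reward that is non-increasing, and not
constant, in the number of agents present. If the population follows a mean
field equilibrium, then an agent born in steady state, or after a warm-up of
order $\log K$ from any configuration, gains $O(1/K)$ in expectation from
her best history-dependent deviation. This rate is optimal over the class of
models considered. At a strict equilibrium the gain vanishes faster than
every power of $K$, and at a threshold strategy that is not an equilibrium it
does not vanish. We also show that existence cannot be strengthened to
uniqueness. With equal sharing of a rapidly changing binary resource, the
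original model has at least three equilibria on an interval of low agent
densities.
\end{abstract}

\section{Introduction}

We study a population of agents who search for resources spread over many
locations. The resource at each location fluctuates, and an agent earns less
when more agents share her location. She sees only the location she
occupies, and from time to time she may abandon it for a random one.

Yang, Iyer and Frazier \cite{YIF16} introduced this game and replaced it by an
infinite system, in which arrivals at a location are Poisson and the payoff
from switching is a constant. Their main theorem states that the infinite
system has a mean field equilibrium (MFE) in threshold strategies when the
resource is binary. Their journal paper \cite{YIF18} allows any finite set of
resource levels and general rewards that vanish in large crowds. It obtains
thresholds when rewards decrease with crowding.

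These existence theorems concern the infinite system only. In the finite
game, the arrivals an agent sees carry information about other locations,
and she may use it to time her moves. This issue is raised in
\cite[Section 2.3, footnote 1 of the arXiv version]{YIF18}, where a rigorous
justification of the constant switching payoff is left for future work.

We give this justification for bounded rewards that decrease with crowding,
and we find the order of the error. Consider an agent born in steady state,
or after a logarithmic warm-up, in a system with $K$ locations. If the others
follow an MFE, no use of her history raises her expected lifetime payoff by
more than $O(1/K)$. An example with a constant resource shows that this order
can be attained. If the MFE is strict, the gain is smaller than every power
of $1/K$. Conversely, a threshold strategy whose gain tends to zero is an MFE.
We assume neither weak interaction nor stability of the population dynamics.
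Stability is derived from the threshold structure.

We also show that the MFE need not be unique, even in the binary model of
\cite{YIF16}. For each of the sharing rules $1/\sqrt n$, $1/n$ and $1/n^2$
studied there, and for every survival probability, three equilibria coexist
when the resource changes quickly and the density lies in a suitable small
interval. Two of them are strict, and of these two the one with more
exploration pays every new agent less.

\paragraph{Examples}
Ride-hailing is one of the applications proposed in \cite{YIF16}. A driver
who sees many cars enter her neighborhood might infer that demand is poor
elsewhere. Although city-wide averages fluctuate on the scale $K^{-1/2}$, our
result says that in this model such inferences are worth only $O(1/K)$ to
her. Non-uniqueness means that two cities with identical parameters can
sustain different amounts of cruising and different earnings.

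\paragraph{Related Work}
The closest papers are \cite{YIF16,YIF18}. The model, the equilibrium
concept, the monotonicity of the value function and the fixed point approach
to existence are theirs. We know of no earlier finite-system guarantee or
proof of multiplicity for their game. Light and Weintraub \cite{LW} give
sufficient conditions for uniqueness in a different class of stationary mean
field models.

Approximation theorems are well developed for games in which players
interact only through an empirical distribution. For finite state spaces,
Cecchin and Fischer \cite{CF} obtain an error $O(N^{-1/2})$ with $N$ players
on a finite horizon, and Doncel, Gast and Gaujal \cite{DGG} show that the
link with the finite game depends on what players observe. Errors of order
$1/N$ appear in Kolokoltsov, Troeva and Yang \cite{KTY} for games of
controlled diffusions, and in Gast \cite{Gast} for expectations in
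uncontrolled population processes. We borrow from that literature the
principle that first-order fluctuations cancel in expectation. Here, however,
an agent interacts strongly with her few neighbors and directly observes the
flow from the rest of the system. We therefore need the cancellation
conditionally on her history.

Under a fixed threshold strategy the population is a zero-range process in a
changing environment. Mean field limits for tagged particles in related
systems are studied by Koutsimpela and Grosskinsky \cite{KG}. Our stability
lemma is an analytic form of the classical device of following one added
particle in a monotone zero-range process, used for example by Hermon and
Salez \cite{HS}.

\section{Model}

There are $K\ge2$ locations and $N=\lceil\beta K\rceil$ agents, where
$\beta>0$. The resource levels of the locations are independent copies of an
irreducible Markov chain on a finite set $\res$, with rates $\mu_{zy}$. A
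location with resource level $z$ and $n$ agents has state
$(z,n)\in\sets=\res\times\{0,1,\dots\}$. Let $\sets_+$ be the set of states
with $n\ge1$.

Every agent has an independent Poisson clock, whose rate we normalize to
one. When it rings, she collects $F(z,n)$, where $(z,n)$ is the state of her
location. She then exits with probability $\delta=1-\gamma\in(0,1)$, and a new
agent is born at a uniformly random location. If she does not exit, she has an
\emph{opportunity}: she may stay, or switch to one of the other $K-1$
locations, chosen uniformly. We assume throughout that
\begin{equation}\label{eq:A}
\begin{gathered}
F:\sets_+\to[0,1]\text{ is non-increasing in }n,\\
\text{and }F(z,n)>F(z,n+1)\text{ for at least one }(z,n).
\end{gathered}\tag{A}
\end{equation}
Up to scaling, the model of \cite{YIF16} is the case $\res=\{0,1\}$,
$F(z,n)=zf(n)$, with $f$ decreasing to zero.

An agent's history consists of the state of her own location at all times
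since her birth, her opportunities, and her actions. A strategy $\xi$ maps
histories measurably to switching probabilities. A \emph{threshold strategy}
switches in state $(z,n)$ with probability
\[
\sigma(z,n)=\min\{1,(n+1-n_z)_+\},\qquad n_z\in[1,\infty].
\]

To measure the incentive to deviate from $\sigma$, start the system at time
$0$ from an arbitrary law, with everyone using $\sigma$. Condition on a given
agent being replaced at time $T$, and tag the newborn. Let $J_K(\xi)$ be her
expected lifetime reward when she alone uses $\xi$, and set
\[
\gain_K(\sigma)=\sup_\xi J_K(\xi)-J_K(\sigma).
\]
The deviation may depend on $K$, $T$ and the initial law. If the initial law
is stationary, then $T$ plays no role and we obtain the steady-state gain.

\section{Limiting infinite system}

We recall the infinite system of \cite{YIF16}. Write
$\varphi\up(z,n)=\varphi(z,n+1)$, $\nabla\varphi=\varphi\up-\varphi$, and
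$\ip\nu\varphi=\sum_x\nu(x)\varphi(x)$. The letter $n$ also denotes the
function $(z,n)\mapsto n$.

\subsection{Location dynamics}

Suppose that agents arrive at rate $\kappa>0$ and use $\sigma$. Let
$b(z,n)=\gamma n\sigma(z,n)$ be the total switching rate, with $b(z,0)=0$. The
state of a location has generator
\[
\bQ\varphi(z,n)=\sum_{y\ne z}\mu_{zy}\bigl(\varphi(y,n)-\varphi(z,n)\bigr)
+\kappa\nabla\varphi(z,n)-\bigl(\delta n+b(z,n)\bigr)\nabla\varphi(z,n-1).
\]
An agent who remains at the location sees a chain on $\sets_+$. Its generator
$\sQ$ is the same, except that the departure rate is
$(n-1)(\delta+\gamma\sigma(z,n))$. For every threshold strategy there is a
finite $L$ such that
\begin{equation}\label{eq:L}
0\le\nabla b\le L.
\end{equation}

\subsection{Agent's decision problem}

Let $R=\int_0^\infty e^{-t}e^{t\sQ}\,dt$ be the transition kernel up to the
next ring of the agent's clock. If switching pays $C$, the value of staying is
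the unique bounded solution of
\begin{equation}\label{eq:bellman}
\vhat=R\bigl(F+\gamma\max\{\vhat,C\}\bigr).
\end{equation}
Put $U=\vhat-C$. Since $\sQ$ is non-explosive, \eqref{eq:bellman} is equivalent,
for bounded functions, to
\begin{equation}\label{eq:U}
\delta U=F-\delta C+\gamma(-U)_++\sQ U.
\end{equation}

\subsection{Mean field equilibrium}

The consistency conditions on a probability distribution $\pi$ over $\sets$ are
\begin{equation}\label{eq:cons}
\pi\bQ=0,\qquad \ip\pi n=\beta,\qquad C=\ip\pi{\vhat\up}.
\end{equation}

\begin{definition}
A strategy $\sigma$, together with $(\kappa,\pi,\vhat,C)$, is a mean field
equilibrium if \eqref{eq:bellman} and \eqref{eq:cons} hold, $\sigma=0$ wherever
$U>0$, and $\sigma=1$ wherever $U<0$. It is \emph{strict} if
$\inf_{\sets_+}|U|>0$.
\end{definition}

\section{Main results}

The first lemma lets us identify an equilibrium with its strategy. All proofs
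are in Appendix~\ref{ap}.

\begin{lemma}\label{lem:tuple}
For every threshold strategy $\sigma$, exactly one tuple
$(\kappa,\pi,\vhat,C)$ satisfies \eqref{eq:bellman} and \eqref{eq:cons}. The tuple
is continuous in $\sigma$ for pointwise convergence, and $\vhat$ is strictly
decreasing in $n$.
\end{lemma}

In particular, an MFE with finite thresholds is strict exactly when no state
leaves the agent indifferent. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(i)] A threshold MFE exists. Its thresholds are finite if
$F(z,n)\to0$ as $n\to\infty$ for each $z$.
\end{enumerate}
Moreover, for every threshold strategy $\sigma$ there is $a>0$ such that the
following hold for every initial law and every $T\ge a\log K$, with constants
that do not depend on $K$, $T$ or the initial law.
\begin{enumerate}
\item[(ii)] If $\sigma$ is an MFE, then $|J_K(\sigma)-C|\le A/K$ and
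$\gain_K(\sigma)\le A/K$.
\item[(iii)] If $\sigma$ is a strict MFE, then $\gain_K(\sigma)\le A_qK^{-q}$ for
every $q$. This remains true if the deviating agent observes all locations.
\item[(iv)] If $\sigma$ is not an MFE, then $\gain_K(\sigma)\ge c>0$ for all
large $K$.
\end{enumerate}
\end{theorem}

Part (i) is the existence theorem of \cite{YIF16,YIF18}, with the minor
extension that $F$ need not vanish. The contribution lies in parts
(ii)--(iv). They show that a threshold $O(1/K)$-equilibrium of the finite game
exists, and that the MFE are exactly the fixed threshold strategies with this
property. The rate in (ii) cannot be improved under \eqref{eq:A}.

\begin{theorem}\label{thm:sharp}
There is an instance of \eqref{eq:A}, with one resource level, $\beta=1$ and $F$
decreasing to zero, that has a threshold MFE $\sigma$ with the following
property. For some $a,c>0$, we have $\gain_K(\sigma)\ge c/K$ for all large $K$,
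every initial law and every $T\ge a\log K$.
\end{theorem}

\section{Proof outline}

Let $m_t$ be the empirical distribution of the states of the locations. Up to
$O(1/K)$, the arrival rate at a location is $\kappa+\eps_t$, where
$\eps_t=\ip{m_t-\pi}b$. An excess of arrivals causes later switches, which cause
further arrivals, so $\eps_t$ satisfies a renewal equation. The first step is
to show that this feedback is stable (Lemma~\ref{lem:feedback}). The reason is
that under a threshold strategy one extra agent stays one extra agent,
wherever the surplus moves, until an exit removes it.

The second step applies this lemma to each sample path. It gives
$m_t-\pi=O(K^{-1/2})$ in every moment after the warm-up, whatever the tagged
agent does (Lemma~\ref{lem:fluct}). By itself this would bound the gain by
$O(K^{-1/2})$.

The third step shows that the agent can detect only a part of order $1/K$ of
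this fluctuation (Lemma~\ref{lem:learn}). Given a statistic of her history, we
form its prediction martingale in the infinite system and evaluate it along
her actual history. Its drift is then $O(K^{-1/2})$. Each of its jumps moves
$m_t$ by only $O(1/K)$. The product rule bounds its covariance with the noise
driving $m_t$ by $O(1/K)$, and a second use of the stability lemma transfers the
bound to $m_t$.

Finally, we write $J_K(\xi)$ as $C$, minus the cost of actions that are
suboptimal in the infinite system, plus an error controlled by the third step
(Lemma~\ref{lem:payoff}). This identity yields the upper bounds. We obtain
Theorem~\ref{thm:sharp} by evaluating the error when $\vhat$ is nearly linear.

\section{Comparative statics}

The numerical study in \cite{YIF16} reports one approximate equilibrium for
each choice of parameters. The next theorem shows that in general one must
compare sets of equilibria.

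\begin{theorem}\label{thm:multi}
Let $\res=\{0,1\}$, $\mu_{01}=\mu_{10}=\mu$ and $\gamma\in(0,1)$. Let
$F(z,n)=zf(n)$ satisfy \eqref{eq:A}, and suppose that $f(1)-f(2)>f(2)-f(3)$. For
every sufficiently large $\mu$ there is a nondegenerate interval of densities
$\beta$, all of order $1/\mu$, for which each of the threshold pairs
\[
(n_0,n_1)=(2,2),\qquad (1,2),\qquad (2-u,2)\ \text{ for some }u\in(0,1)
\]
is an MFE. The first two are strict, and their payoffs satisfy
\[
C_{(2,2)}-C_{(1,2)}=\frac{\gamma\beta\,(f(1)-f(2))}{8(1-\gamma)}+O(\mu^{-2})>0.
\]
\end{theorem}

The hypothesis holds for $f(n)=n^{-s}$ with any $s>0$. The three strategies
differ only in what an agent does when she is alone at a location without
resources. If such agents switch, traffic increases. At a fixed density this
packs the population into fewer locations, and it also changes how quickly
locations become crowded. Under the hypothesis on $f$, the net effect makes
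switching more attractive, so exploration reinforces itself. By
Theorem~\ref{thm:main}(iii), both strict equilibria persist in the finite game
with gains smaller than every power of $1/K$.

\section{Conclusion}

For bounded rewards that decrease with crowding, the equilibria of Yang, Iyer
and Frazier are approximate equilibria of the finite game in steady state,
with worst-case error of exact order $1/K$. They need not be unique.

Our guarantee concerns expected payoffs at birth, so it does not produce an
exact perfect Bayesian equilibrium. It also does not cover the non-monotone
rewards allowed in \cite{YIF18}, for which \eqref{eq:L} may fail. Whether
equilibria can be multiple at high agent densities remains open.

\begin{appendices}
\section{Proofs}\label{ap}

Let $w(z,n)=1+n$ and $\|\nu\|_p=\sum_xw(x)^p|\nu(x)|$. Define the signed measure
$D\nu$ by $\ip{D\nu}\varphi=\ip\nu{\nabla\varphi}$. It has total mass zero, and
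$\|D\nu\|_p\le(2^p+1)\|\nu\|_p$. Write $P_t=e^{t\bQ}$.

Constants $A$ may change from line to line. In
Lemmas~\ref{lem:mix}--\ref{lem:payoff} they depend only on the exponents $p,q$,
the resource chain, and upper bounds for $\beta$, $L$ and $1/\delta$. The rate
$\theta\in(0,\delta/2]$ and the warm-up constant $a$ depend on the same data,
but not on $p$ or $q$.

\subsection{A single location}

We use the following \emph{monotone coupling} of two copies of $\bQ$, or of
$\sQ$. The copies share a resource path. Their occupancies move independently
while different, and together once equal. Since steps have size one, the
occupancies never cross. Thus $P_t$ and $R$ preserve monotonicity in $n$. The
order is also preserved if the upper copy receives additional arrivals.

The occupancy under $\bQ$ is dominated by an $M/M/\infty$ queue with arrival
rate $\kappa$ and service rate $\delta$. Hence $\bQ$ has a unique invariant law
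$\pi$. This law is positive everywhere, and its occupancy is dominated by a
Poisson variable of mean $\kappa/\delta$. Balancing arrivals and departures gives
\begin{equation}\label{eq:flow}
\kappa=\ip\pi{\delta n+b}.
\end{equation}

\begin{lemma}\label{lem:mix}
Let $\sigma$ be a threshold strategy and $\kappa\le\beta$. If $\nu$ has total mass
zero, then $\|\nu P_t\|_p\le Ae^{-\theta t}\|\nu\|_{p+1}$.
\end{lemma}

\begin{proof}
The domination gives $P_tw^p\le Aw^p$. Run copies from $x$ and $x'$
independently until their resource levels agree, and use the monotone coupling
afterwards. The probability that the resource levels have not met by time
$t/2$ is exponentially small in $t$. After they meet, the expected difference
of the occupancies decays at rate at least $\delta$, because
$\nabla(\delta n+b)\ge\delta$. The copies therefore differ at time $t$ with
probability at most $A(w(x)+w(x'))e^{-2\theta t}$. By Cauchy--Schwarz,
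\[
\|P_t(x,\cdot)-P_t(x',\cdot)\|_p\le A(w(x)+w(x'))^{p+1}e^{-\theta t}.
\]
Fix $x'$ with $w(x')=1$ and sum against $|\nu(x)|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tuple}]
The law $\pi$ and its mean are continuous in $(\sigma,\kappa)$. Indeed, Poisson
domination gives tightness and uniform integrability, and every limit point
solves the limiting balance equations. By the monotone coupling, the mean is
non-decreasing in $\kappa$. If two values of $\kappa$ gave the same mean, the
ordered laws would coincide, contradicting \eqref{eq:flow}. By \eqref{eq:flow}
the mean lies in $[\kappa,\kappa/\delta]$. So exactly one $\kappa$ gives mean
$\beta$. It lies in $[\delta\beta,\beta]$ and is continuous in $\sigma$.

The map $V\mapsto R(F+\gamma\max\{V,\ip\pi{V\up}\})$ is a $\gamma$-contraction in
the supremum norm. It preserves the set of non-increasing functions with
values in $[0,1/\delta]$. This determines $\vhat$ and $C$. They are continuous in
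$\sigma$, because pointwise limits again satisfy \eqref{eq:U} and \eqref{eq:cons}.

By \eqref{eq:A}, the non-increasing function $F+\gamma\max\{\vhat,C\}$ drops
strictly between some $(z^*,n^*)$ and $(z^*,n^*+1)$. Coupled copies of $\sQ$
started at $(z,n)$ and $(z,n+1)$ occupy this pair at any time $t>0$ with
positive probability. Hence $\vhat(z,n)>\vhat(z,n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Parametrize threshold strategies by $(1/n_z)_z\in[0,1]^\res$. Since $U$ is
strictly decreasing in $n$, the optimal thresholds against $\sigma$ form a
nonempty product of closed intervals. This correspondence has a closed graph
by Lemma~\ref{lem:tuple}, so Kakutani's theorem gives an MFE.

Suppose $F\to0$, and let $v=\max_z\lim_n\vhat(z,n)$. The occupancy under
$R((z,n),\cdot)$ tends to infinity in probability with $n$. So
\eqref{eq:bellman} gives $v\le\gamma\max\{v,C\}$. Since $C>0$, we get $v<C$, and the
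thresholds are finite.
\end{proof}

From now on $\sigma$ is a threshold strategy and $(\kappa,\pi,\vhat,C)$ is its tuple.

\subsection{Stability of the arrival feedback}

\begin{lemma}\label{lem:feedback}
Let $(\nu_s)$ be a measurable family of probability measures on $\sets$. If
locally bounded measurable functions $\eps$ and $y$ satisfy
\[
\eps_t=y_t+\int_0^t\eps_s\ip{\nu_s}{\nabla P_{t-s}b}\,ds,
\]
then $|\eps_t|\le|y_t|+L\int_0^te^{-\delta(t-s)}|y_s|\,ds$.
\end{lemma}

\begin{proof}
Put $H(s,t)=\ip{\nu_s}{\nabla P_{t-s}n}$ and
$\Lambda(s,t)=\ip{\nu_s}{\nabla P_{t-s}b}$. The functions $n$, $b$ and $Ln-b$ are
non-decreasing in $n$, so $H\ge0$ and $0\le\Lambda\le LH$. Since
$\bQ n=\kappa-\delta n-b$, we have
$\partial_t\nabla P_tn=-\delta\nabla P_tn-\nabla P_tb$. In particular
$\nabla P_tn\le1$, and we may integrate against $\nu_s$ to get
\[
\partial_tH=-\delta H-\Lambda,\qquad H(s,s)=1.
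\]
Let $I(t)=\int_0^t|\eps_s|H(s,t)\,ds$. For almost every $t$,
\[
I'(t)=|\eps_t|-\int_0^t|\eps_s|\Lambda(s,t)\,ds-\delta I(t)\le|y_t|-\delta I(t).
\]
Thus $I(t)\le\int_0^te^{-\delta(t-s)}|y_s|\,ds$. Finally, $|\eps_t|\le|y_t|+LI(t)$.
\end{proof}

\subsection{Fluctuations in the finite system}\label{ap:fluct}

The tagged agent's exit and her opportunities are driven by independent
Poisson clocks of rates $\delta$ and $\gamma$. We remove her exit clock and
discount instead. If $x_t=(z_t,n_t)$ is the state of her location, then
\[
J_K(\xi)=\expec\int_T^\infty e^{-\delta(t-T)}F(x_t)\,dt.
\]
Let $\alpha_t\in[0,\gamma]$ be her predictable switching intensity. In this
subsection it may depend on the past of the whole system. Let $X^k_t$ be the
state of location $k$ and $m_t$ the empirical distribution of these states. Set
\[
e_t=m_t-\pi,\qquad \eps_t=\ip{e_t}b.
\]
Let $m_t^-$ be the empirical distribution of the $K-1$ locations other than hers.

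We call a random variable $O_*(c)$ if its $L^q$ norm is at most $A_qc$ for every
$q<\infty$, uniformly in time, $K$, $T$, the initial law and her strategy. A
random signed measure is $O_*(c)$ if each of its norms $\|\cdot\|_p$ is. By
H\"older's inequality, such bounds can be multiplied.

\paragraph{Moments.}
A location with $n$ agents receives agents at rate at most
$N/(K-1)\le2\beta+1$, and loses them at rate at least $\delta(n-1)/2$. For
$p\ge1$, the drift of $w(X_t^k)^p$ is therefore at most
$A-(p\delta/4)w(X_t^k)^p$. The birth at $T$ adds at most one agent. Hence
$w(X^k_t)=O_*(1)$ for $t\ge(4/\delta)\log(N+1)$. We move the time origin to this
instant, which precedes the birth if $a$ is large. Then $m_t=O_*(1)$ for
$t\ge0$.

Likewise, $w(x_T)=O_*(1)$, and the drift of $w(x_t)^p$ is at most
$A\ip{m_t}{w^p}-(p\delta/4)w(x_t)^p$. So for $t\ge T$ we have $w(x_t)=O_*(1)$ and
$m_t^--m_t=O_*(1/K)$.

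\paragraph{Evolution of the empirical distribution.}
When everyone uses $\sigma$, a location in state $x=(z,n)$ sends agents to each
other location at rate $\delta n/K+b(x)/(K-1)$. Its departure rate is thus
$\delta n+b(x)-\delta n/K$. By \eqref{eq:flow}, its arrival rate is
\begin{equation}\label{eq:arr}
\kappa+\eps_t+r_t(x),\qquad
r_t(x)=\frac{\delta(N-\beta K-n)}K+\frac{\ip{m_t}b-b(x)}{K-1}.
\end{equation}
Note that $|r_t|\le Aw/K$. After time $T$, the tagged agent changes the
departure rate of her location by at most $1$, and the arrival rate of each
other location by at most $1/(K-1)$. At her own location \eqref{eq:arr} remains
exact, and the other agents leave it at rate
$(n_t-1)(\delta+\gamma\sigma(x_t)-\delta/K)$.

Let $\iota=m_T-m_{T-}$ be the jump at her birth, and let $M$ be the compensated
sum of all other jumps of $m$. Away from $T$, the rates above give
\[
de_t=\bigl(e_t\bQ+\eps_tDm_t+\rho_t\bigr)dt+dM_t,
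\]
where $\rho_t$ collects the corrections just listed. It has mass zero, and
\[
\|\rho_t\|_p\le\frac AK\bigl(\ip{m_t}{w^{p+1}}+\one\{t\ge T\}w(x_t)^p\bigr).
\]
Thus $\rho_t$ and $\iota$ are $O_*(1/K)$. For fixed $K$ there are finitely many
configurations, so we may apply the product rule to $s\mapsto m_sP_{t-s}$. This
gives
\begin{align}
e_t&=\zeta_t+\int_0^t\eps_s(Dm_s)P_{t-s}\,ds,\label{eq:mild}\\
\zeta_t&=e_0P_t+\one\{t\ge T\}\,\iota P_{t-T}+\int_0^t\rho_sP_{t-s}\,ds+Y^t_t,
\qquad Y^t_s=\int_0^{s\wedge t}dM_v\,P_{t-v}.\label{eq:zeta}
\end{align}

\begin{lemma}\label{lem:fluct}
We have $Y_s^t=O_*(K^{-1/2})$ and $e_t=O_*(K^{-1/2}+e^{-\theta t/2})$.
\end{lemma}

\begin{proof}
We use Novikov's inequality \cite{Nov}. Let $Y$ be a real compensated sum of
jumps that have intensities, and let $\Sigma^{(l)}$ be the compensator of
$\sum|\Delta Y|^l$. Then
$\expec|Y_s|^q\le A_q\expec[(\Sigma_s^{(2)})^{q/2}+\Sigma_s^{(q)}]$ for $q\ge2$.

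Consider a jump at time $v\le t$ that involves locations $k$ and $j$, with $k=j$
for a resource change. Write $w_k=w(X^k_{v-})$. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:jump}
\|\Delta Y^t_v\|_p\le\frac AKe^{-\theta(t-v)}(w_k+w_j)^{p+1}.
\end{equation}
Moves from $k$ to $j$ have rate at most $2w_k/K$. So for each $l$, the sum over
all possible jumps of the rate times $(w_k+w_j)^l$ is at most
$AK\ip{m_{v-}}{w^{l+1}}$.

Fix $x\in\sets$ and consider the real martingale $w(x)^{p+2}Y^t_s(x)$. By
\eqref{eq:jump} with $p+2$ in place of $p$, it has $\Sigma^{(2)}=O_*(1/K)$ and
$\Sigma^{(q)}=O_*(K^{1-q})$, uniformly in $x$. It is therefore $O_*(K^{-1/2})$.
Since $\sum_xw(x)^{-2}<\infty$, Minkowski's inequality proves the first claim.

Lemma~\ref{lem:mix} now gives $\zeta_t=O_*(K^{-1/2}+e^{-\theta t})$. Pair
\eqref{eq:mild} with $b$ and apply Lemma~\ref{lem:feedback} on each sample path,
with $\nu_s=m_s$ and $y_t=\ip{\zeta_t}b$. This gives
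$\eps_t=O_*(K^{-1/2}+e^{-\theta t})$. Substituting in \eqref{eq:mild} and using
Lemma~\ref{lem:mix} proves the second claim.
\end{proof}

Move the time origin forward once more, by $\theta^{-1}\log K$, and write
\eqref{eq:mild}--\eqref{eq:zeta} from the new origin. For a suitable $a$ we then have
\begin{equation}\label{eq:warm}
e_t=O_*(K^{-1/2})\quad\text{for all }t\ge0,\qquad T\ge2\theta^{-1}\log K.
\end{equation}

\subsection{What an agent can learn}

Now suppose that the tagged agent uses only her own history, and let
$\mathcal H_t$ be the $\sigma$-field it generates up to time $t$.

\begin{lemma}\label{lem:learn}
Let $t\ge T$, and let $G$ be $\mathcal H_t$-measurable with $|G|\le w(x_t)$. Then
\[
\|\expec[Ge_t]\|_p\le A(1+t-T)/K.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the prediction martingale.}
Her history consists of $x_T$ and a marked point process. The marks are an
arrival, a departure, a resource change to a given level, an opportunity at
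which she stays, and a switch to a location in a given state. Let $\omega_s(o)$
be the intensity of mark $o$ in the filtration of the whole finite system.

Let $\prob^\circ$ be the law of her history when she uses the same strategy in
the infinite system. Under $\prob^\circ$, her location evolves according to
$\sQ$, and each location she enters is drawn from $\pi$. Call its intensities
$\omega^\circ_s(o)$. The two families of intensities differ only as follows:
\begin{itemize}
\item by $\eps_s+r_s(x_s)$ for an arrival;
\item by $-\delta(n_s-1)/K$ for a departure;
\item by $\alpha_s(m^-_s(x)-\pi(x))$ for a switch to a location in state $x$.
\end{itemize}
Neither process explodes, $\pi$ is positive, and $\omega$ vanishes whenever
$\omega^\circ$ does. So the true law of her history on $[T,t]$ is absolutely
continuous with respect to $\prob^\circ$.

Regard $G$ as a function of the history that is bounded by $w(x_t)$ everywhere.
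Put $G_s=\expec^\circ[G\mid\mathcal H_s]$ for $T\le s\le t$, and
$G_{T-}=\expec^\circ G$. Under $\prob^\circ$ the drift of $w(x_s)$ is at most
$A-\delta w(x_s)$, so $|G_s|\le Aw(x_s)$. Every martingale in the natural
filtration of a marked point process is an integral against the compensated
process \cite[Chapter VIII]{Bre}. Thus
\[
G_s=G_T+\sum_{T<v\le s}\Gamma_v(o_v)-\int_T^s\sum_o\omega^\circ_v(o)\Gamma_v(o)\,dv,
\]
where the first sum runs over the observed marks $o_v$ and $\Gamma$ is
predictable. Since $\Gamma_v(o)$ is the jump of the martingale at mark $o$, we
may take $|\Gamma_v(o)|\le A(w(x_{v-})+w(x'))$, where $x'$ is her state after
that mark.

By absolute continuity, this identity and $G_t=G$ also hold almost surely in
the finite system. There $G_s$ has drift
$g_s=\sum_o(\omega_s(o)-\omega_s^\circ(o))\Gamma_s(o)$. By \eqref{eq:warm},
\[
|g_s|\le Aw(x_s)\bigl(|\eps_s|+w(x_s)/K+\|m_s^--\pi\|_1\bigr)=O_*(K^{-1/2}).
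\]
Given the system before $T$, the state of the location she is about to enter
has law $m_{T-}+O_*(1/K)$. So the conditional mean of $G_T-G_{T-}$ is also
$O_*(K^{-1/2})$.

\emph{Step 2: covariance with the noise.}
Fix $u\in[0,t]$ and write $Y_s=Y^u_s$. This martingale has mean zero and almost
surely does not jump at $T$. The product rule, in each coordinate, gives
\[
\expec[GY_u^u]=\expec[(G_T-G_{T-})Y_{T-}]+\int_T^t\expec[g_sY_s]\,ds
+\expec\sum_{T<s\le t}\Delta G_s\,\Delta Y_s.
\]
By Step 1 and Lemma~\ref{lem:fluct}, the first two terms have norm at most
$A(1+t-T)/K$. In the last term, only events that involve her location
contribute. By \eqref{eq:jump} and the bound $2w_k/K$ on move rates, the sum over
these events of the rate times $|\Delta G_s|\,\|\Delta Y_s\|_p$ is at most
\[
\frac AK\bigl(w(x_{s-})^{p+3}+\ip{m_{s-}}{w^{p+3}}\bigr)=O_*(1/K).
\]
Bounding the other terms of \eqref{eq:zeta} by Lemma~\ref{lem:mix}, we obtain
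\begin{equation}\label{eq:Gzeta}
\|\expec[G\zeta_u]\|_p\le A\bigl((1+t-T)/K+e^{-\theta u}\bigr),\qquad0\le u\le t.
\end{equation}

\emph{Step 3: feedback.}
Let $\bar e_u=\expec[Ge_u]$ and $\bar\eps_u=\ip{\bar e_u}b$. Substituting
$m_s=\pi+e_s$ in \eqref{eq:mild} gives
\begin{equation}\label{eq:bar}
\bar e_u=\bar\zeta_u+\int_0^u\bar\eps_s(D\pi)P_{u-s}\,ds,\qquad
\bar\zeta_u=\expec[G\zeta_u]+\int_0^u\expec[G\eps_sDe_s]P_{u-s}\,ds.
\end{equation}
Since $G\eps_sDe_s=O_*(1/K)$, the measure $\bar\zeta_u$ also satisfies the bound
in \eqref{eq:Gzeta}. Lemma~\ref{lem:feedback} with $\nu_s=\pi$ gives the same bound
for $|\bar\eps_u|$. Then \eqref{eq:bar} and Lemma~\ref{lem:mix} give
$\|\bar e_t\|_p\le A((1+t-T)/K+e^{-\theta t/2})$. By \eqref{eq:warm},
$e^{-\theta t/2}\le1/K$.
\end{proof}

\subsection{Payoffs in the finite system}

For a function $\varphi$ on $\sets_+$, let
$[\varphi]=\max_z|\varphi(z,1)|+\sup|\nabla\varphi|/w$, and define
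\begin{align*}
\eta_t(\varphi)&=\bigl(\eps_t+r_t(x_t)\bigr)\nabla\varphi(x_t)
+\frac{\delta(n_t-1)}K\nabla\varphi(z_t,n_t-1)+\alpha_t\ip{m^-_t-\pi}{\varphi\up},\\
\mathcal E(\xi,\varphi)&=\expec\int_T^\infty e^{-\delta(t-T)}\eta_t(\varphi)\,dt.
\end{align*}
The middle term of $\eta_t$ is zero when $n_t=1$. Also let
\[
\ell_t=\gamma(-U(x_t))_++\alpha_tU(x_t).
\]
Then $\ell_t\ge0$, with equality exactly when $\alpha_t$ is optimal in the
infinite system.

\begin{lemma}\label{lem:payoff}
For every strategy $\xi$ based on the agent's own history,
\begin{equation}\label{eq:payoff}
J_K(\xi)=C+\expec U(x_T)+\mathcal E(\xi,U)
-\expec\int_T^\infty e^{-\delta(t-T)}\ell_t\,dt,
\end{equation}
and $|\mathcal E(\xi,\varphi)|\le A[\varphi]/K$ for every $\varphi$ with
$[\varphi]<\infty$.
\end{lemma}

\begin{proof}
We have $\ip\pi{U\up}=0$. So, by the rates in Section~\ref{ap:fluct}, the drift of
$U(x_t)$ is $\sQ U(x_t)+\eta_t(U)-\alpha_tU(x_t)$. By \eqref{eq:U}, this equals
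\[
\delta U(x_t)-F(x_t)+\delta C+\eta_t(U)-\ell_t.
\]
Dynkin's formula for $e^{-\delta(t-T)}U(x_t)$ gives \eqref{eq:payoff}.

Now let $[\varphi]\le1$, so that $|\nabla\varphi|\le w$ and $|\varphi\up|\le Aw^2$. Then
\[
\eta_t(\varphi)=\nabla\varphi(x_t)\ip{e_t}b+\alpha_t\ip{e_t}{\varphi\up}+O_*(1/K).
\]
Apply Lemma~\ref{lem:learn} with $G=\nabla\varphi(x_t)$ and with $G=\alpha_t$, and
integrate in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iv)]
Lemma~\ref{lem:learn} with $G=1$ gives
$\expec U(x_T)=\ip{\expec e_T}{U\up}+O(1/K)=O(1/K)$. Hence, uniformly in $\xi$,
\[
J_K(\xi)=C-\expec\int_T^\infty e^{-\delta(t-T)}\ell_t\,dt+O(1/K).
\]
Switching exactly when $U<0$ makes $\ell_t$ vanish, so
$\sup_\xi J_K(\xi)=C+O(1/K)$. If $\sigma$ is an MFE, then $\ell_t$ also vanishes
under $\sigma$. This proves (ii).

If $\sigma$ is not an MFE, there is a state $(z,n)$ at which $\ell_t$ is a positive
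constant under $\sigma$. The agent starts in that state with probability
$\pi(z,n-1)+O(1/K)$. The total rate of events at her location in that state is
bounded uniformly in $K$. So for large $K$ she spends her first unit of time
there with probability bounded away from zero. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
This proof does not use Lemma~\ref{lem:learn}, so $\xi$ may observe all locations.
Let $\tau_0=T$, and let $\tau_1<\tau_2<\cdots$ be the agent's opportunities. Then
$\expec e^{-\delta(\tau_j-T)}=\gamma^j$. Let $\xi^j$ follow $\xi$ at the first $j$
opportunities and $\sigma$ afterwards. We have $\xi^0=\sigma$ and
$J_K(\xi^j)\to J_K(\xi)$.

Consider the two strategies that follow $\xi$ before $\tau_j$, respectively stay
or switch at $\tau_j$, and then follow $\sigma$. Let $V_j^{\rm st}$ and
$V_j^{\rm sw}$ be their continuation payoffs, conditional on $\tau_j$ and on the
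whole system before $\tau_j$. Write $\expec_j^{\rm st}$ and $\expec_j^{\rm sw}$ for
the corresponding conditional expectations. Since $\ell_t=0$ after $\tau_j$, the
Dynkin computation in Lemma~\ref{lem:payoff} gives
\begin{align*}
V_j^{\rm st}-\vhat(x_{\tau_j-})
&=\expec_j^{\rm st}\int_{\tau_j}^\infty e^{-\delta(t-\tau_j)}\eta_t(U)\,dt,\\
V_j^{\rm sw}-C&=\ip{m^-_{\tau_j-}-\pi}{U\up}
+\expec_j^{\rm sw}\int_{\tau_j}^\infty e^{-\delta(t-\tau_j)}\eta_t(U)\,dt.
\end{align*}
Let $W_j$ be the sum of the absolute values of the two left sides. Apply
Jensen's inequality to the integrals. For the remaining term, use the fact that
$\tau_j$ has intensity $\gamma\one\{\tau_{j-1}<t\le\tau_j\}$. For $q\ge1$ this gives
\begin{align*}
\expec\bigl[e^{-\delta(\tau_j-T)}W_j^{2q}\bigr]
&\le A\sum_{i\in\{{\rm st},{\rm sw}\}}\expec^i\int_{\tau_{j-1}}^\infty e^{-\delta(t-T)}
\bigl(|\eta_t(U)|^{2q}+\|m_t^--\pi\|_0^{2q}\bigr)dt\\
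&\le AK^{-q}\gamma^{(j-1)/2}.
\end{align*}
The last step uses Cauchy--Schwarz for the measure
$e^{-\delta(t-T)}dt\,d\prob^i$, together with the bound $O_*(K^{-1/2})$ on
$\eta_t(U)$ and on $m_t^--\pi$.

Let $c=\inf|U|>0$. On $\{W_j<c\}$, the action prescribed by $\sigma$ at $\tau_j$ has
the larger continuation payoff. Continuation payoffs lie in $[0,1/\delta]$, so by
Markov's inequality
\[
J_K(\xi^j)-J_K(\xi^{j-1})
\le\delta^{-1}\expec\bigl[e^{-\delta(\tau_j-T)}\one\{W_j\ge c\}\bigr]
\le Ac^{-2q}K^{-q}\gamma^{(j-1)/2}.
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Optimality of the rate}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take one resource level, $\beta=1$, $\gamma\le1/2$ and $\sigma(n)=\one\{n\ge3\}$. Then
$N=K$ and we may take $L=3/2$. The constants in
Lemmas~\ref{lem:mix}--\ref{lem:payoff} therefore do not depend on $\gamma$ or on
$F$. The pair $(\kappa,\pi)$ does not depend on $F$. Since $\kappa\in[\delta,1]$, we
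have $\pi(1)=\pi(0)\kappa/\delta\ge e^{-2}$.

\emph{The reward.}
For large $B$, put $U(n)=B(2-n)/(B+n)$ for $n\ge2$, and choose $U(1)$ so that
$\ip\pi{U\up}=0$. Let $\varphi(n)=2-n$. Since $\ip\pi{\varphi\up}=0$, dominated
convergence gives $U(1)\to1$ as $B\to\infty$. Also, $\nabla U$ is uniformly bounded
and tends to $-1$ pointwise. Hence $[U-\varphi]\to0$.

Let $F_0=\delta U-\gamma(-U)_+-\sQ U$. For $n\ge3$,
\[
F_0(n)=nU(n)-(n-1)U(n-1)-\kappa\nabla U(n).
\]
On $n\ge2$, the function $nU(n)$ is concave and $U$ is convex. So $F_0$ decreases
on $n\ge3$, and its limit is $-B$. As $B\to\infty$, the values $F_0(1)$, $F_0(2)$ and
$F_0(3)$ tend to $\kappa+\delta$, $\kappa-\delta$ and $\kappa-3$. For large $B$, the
function $F=F_0+B$ therefore decreases to zero. Equations \eqref{eq:U} and
\eqref{eq:cons} hold with $C=B/\delta$. Since $U(1)>0=U(2)>U(n)$ for $n\ge3$, the
strategy $\sigma$ is an MFE. We rescale $F$ into $[0,1]$ at the end, which affects
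only the constant $c$.

\emph{The deviation.}
Let $\xi$ switch exactly when $n\ge2$. Both $\xi$ and $\sigma$ have $\ell_t=0$, so
Lemma~\ref{lem:payoff} gives
\begin{equation}\label{eq:diff}
J_K(\xi)-J_K(\sigma)\ge\mathcal E(\xi,\varphi)-\mathcal E(\sigma,\varphi)-A[U-\varphi]/K.
\end{equation}
The other locations hold $K-n_t$ agents, so
$\ip{m^-_t}{\varphi\up}=(n_t-1)/(K-1)$. Using \eqref{eq:arr}, we find
\begin{equation}\label{eq:eta}
\eta_t(\varphi)=-\eps_t+\frac\delta K+\frac{b(n_t)-\ip{m_t}b+\alpha_t(n_t-1)}{K-1}.
\end{equation}

Couple the systems under $\xi$ and $\sigma$ so that they agree until her first
opportunity. They differ at time $t\ge T$ with probability at most $\gamma(t-T)$.
Under $\sigma$, the last numerator in \eqref{eq:eta} is a function of the
configuration, and this function is $O_*(\gamma)$ in both systems. Under $\xi$, the
numerator is the same function plus $\gamma\one\{n_t=2\}$. By Cauchy--Schwarz, the
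expected numerator under $\xi$ exceeds that under $\sigma$ by at least
\[
\gamma\prob^\xi(n_t=2)-A\gamma^{3/2}(1+t-T).
\]

To compare the two values of $\expec\eps_t$, use \eqref{eq:bar} with $G=1$. The
martingale term has mean zero, and the terms containing $e_0$ and $\iota$ are the
same in both systems. The remaining input is $\rho_s+\eps_sDe_s=O_*(1/K)$. It is
the same in both systems before $T$. While the configurations agree, its two
values differ only through $\alpha_s$, and hence by $O_*(\gamma/K)$. So for $s\ge T$
its expectations differ by at most $A\gamma^{1/2}(1+s-T)/K$ in each norm. Since
$|b|\le\gamma w$, the two values of $\ip{\bar\zeta_t}b$ differ by at most
$A\gamma^{3/2}(1+t-T)/K$. Lemma~\ref{lem:feedback}, applied to the difference of the
two equations, gives the same bound for $\expec\eps_t$.

As in the proof of part (iv), $\prob^\xi(n_t=2)\ge c_0>0$ on $[T,T+1]$ for large
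$K$, where $c_0$ does not depend on $\gamma$. Inserting these estimates in
\eqref{eq:diff} gives
\[
K\,\gain_K(\sigma)\ge c_0e^{-1}\gamma-A\gamma^{3/2}-A[U-\varphi].
\]
Choose $\gamma$ small, and then $B$ large.
\end{proof}

\subsection{Multiple equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $d_1=f(1)-f(2)$ and $d_2=f(2)-f(3)$, so that $d_1>d_2\ge0$. Put
\[
h=\frac1{1+2\mu},\qquad v_0=\frac{hf(1)}{1-\gamma h},\qquad
\beta_0=\frac{2v_0}{d_1+\gamma v_0}.
\]
Both $v_0$ and $\beta_0$ have exact order $h$. The interval of densities is
\begin{equation}\label{eq:beta}
\beta=\beta_0+\frac{2(d_1-d_2)}{3d_1}\Bigl(\delta+\frac{\gamma u_*}2\Bigr)\beta_0^2,
\qquad u_*\in[1/3,2/3].
\end{equation}
For $u\in[0,1]$, let $\sigma_u$ have thresholds $(2-u,2)$. Thus $\sigma_u(0,1)=u$,
$\sigma_u(1,1)=0$, and $\sigma_u=1$ for $n\ge2$. Let $(\kappa,\pi,\vhat,C)$ be its
tuple, and note that $\kappa\le\beta=O(h)$. All estimates below are uniform in $u$
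and $u_*$ as $h\to0$.

\emph{Step 1: the stationary law.}
Let $\pi_n=\pi(0,n)+\pi(1,n)$ and $\pi_{\ge n}=\sum_{j\ge n}\pi_j$. For $n\ge1$ we
have $\kappa\pi_n=(n+1)\pi_{n+1}$. The mean is $\beta$, so
$\pi_n=\beta e^{-\kappa}\kappa^{n-1}/n!$ for $n\ge1$. Hence
\begin{equation}\label{eq:tails}
\pi_{\ge1}=\beta(1-\kappa/2)+O(h^3),\qquad
\pi_{\ge2}=\beta\kappa/2+O(h^3),\qquad \pi_{\ge3}=O(h^3).
\end{equation}
The balance equation at $(1,n)$ equates $\mu(\pi(1,n)-\pi(0,n))$ with the net flow
into $(1,n)$ through arrivals and departures. The total flow of arrivals and
departures is $2\kappa$. Therefore
\begin{equation}\label{eq:corr}
\sum_n|\pi(1,n)-\pi(0,n)|\le4\kappa/\mu=O(h^2).
\end{equation}
In particular $\pi(0,1)=\beta/2+O(h^2)$, and \eqref{eq:flow} gives
\begin{equation}\label{eq:kappa}
\kappa=\beta(\delta+\gamma u/2)+O(h^2).
\end{equation}

\emph{Step 2: the switching payoff that makes $(0,1)$ indifferent.}
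Under $\sQ$, the number of other agents is an $M/M/\infty$ queue with arrival rate
$\kappa$ and service rate one, independent of the resource. For $v\ge0$, let
$\tilde f=f+\gamma v\one\{n=1\}$ and $\tilde F(z,n)=z\tilde f(n)$. Define
\[
g_n(s)=\expec\tilde f\bigl(1+\mathrm{Bin}(n-1,s)+\mathrm{Poi}(\kappa(1-s))\bigr),
\]
where the two random variables are independent. The substitution $s=e^{-t}$ gives
\[
R\tilde F(z,n)=I_n+(2z-1)I_n',\qquad
I_n=\frac12\int_0^1g_n(s)\,ds,\qquad I'_n=\frac12\int_0^1s^{2\mu}g_n(s)\,ds.
\]
Choose $v$ to solve $v=2I_1'$. The right side is affine in $v$, with a positive
constant term and slope at most $\gamma h$. Since $\int_0^1s^{2\mu}ds=h$ and
$\int_0^1s^{2\mu}(1-s)\,ds\le h^2$, the solution satisfies
$v=h(f(1)+\gamma v)+O(h^3)$. Thus $v=v_0+O(h^3)$.

The sequence $I_n$ is bounded and non-increasing, and $I_n'=O(h)$ uniformly in $n$.
Expanding the Poisson probabilities gives
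\begin{align}
I_1&=\frac{f(1)+\gamma v_0}2-\frac{\kappa d_1}4+O(h^2),\notag\\
I_1-I_2&=\frac12\int_0^1s\bigl(d_1+\gamma v_0-\kappa(1-s)(d_1-d_2)\bigr)ds+O(h^2)\notag\\
&=\frac{d_1+\gamma v_0}4-\frac{\kappa(d_1-d_2)}{12}+O(h^2),\label{eq:I}\\
I_2-I_3&=\frac12\int_0^1s\bigl((1-s)d_1+sd_2\bigr)ds+O(h)
=\frac{d_1}{12}+\frac{d_2}6+O(h).\notag
\end{align}
Define $C^\circ$ and $U^\circ$ by
\[
\delta C^\circ=R\tilde F(0,1)=I_1-v/2,\qquad
U^\circ=R\tilde F-\delta C^\circ.
\]
Then $U^\circ(z,n)=v/2-(I_1-I_n)+(2z-1)I'_n$. It follows that
\begin{equation}\label{eq:signs}
U^\circ(0,1)=0,\qquad U^\circ(1,1)=v,\qquad
U^\circ(z,n)\le-d_1/4+O(h)\quad(n\ge2).
\end{equation}
For small $h$ we therefore have $\tilde F=F+\gamma(U^\circ)_+$. This says that
$U^\circ+C^\circ$ solves \eqref{eq:bellman} with switching payoff $C^\circ$.

\emph{Step 3: the consistency error.}
Let $\Psi(u)=\ip\pi{(U^\circ)\up}$. Summation by parts gives
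\[
\Psi(u)=\frac v2-\sum_{n\ge1}\pi_{\ge n}(I_n-I_{n+1})
+\sum_{n\ge0}\bigl(\pi(1,n)-\pi(0,n)\bigr)I'_{n+1}.
\]
The last sum is $O(h^3)$ by \eqref{eq:corr}. By \eqref{eq:tails} and \eqref{eq:I},
\begin{align*}
\Psi(u)&=\frac{v_0}2-\frac{\beta(d_1+\gamma v_0)}4
+\beta\kappa\Bigl(\frac{d_1}8+\frac{d_1-d_2}{12}-\frac{d_1}{24}-\frac{d_2}{12}\Bigr)+O(h^3)\\
&=-\frac{(\beta-\beta_0)d_1}4+\frac{\beta\kappa(d_1-d_2)}6+O(h^3).
\end{align*}
Substituting \eqref{eq:beta} and \eqref{eq:kappa}, we obtain
\[
\Psi(u)=\frac{\gamma(d_1-d_2)}{12}\,\beta_0^2\,(u-u_*)+O(h^3).
\]
Thus $\Psi=O(h^2)$, and $\Psi(0)<0<\Psi(1)$ for small $h$.

\emph{Step 4: the equilibria.}
Raising the switching payoff in \eqref{eq:bellman} by $c>0$ raises $\vhat$ at each
state by an amount in $[0,\gamma c]$. It therefore lowers the advantage of staying
by an amount in $[\delta c,c]$. The true advantage $U$ satisfies $\ip\pi{U\up}=0$, so
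$\Psi(u)=\ip\pi{(U^\circ-U)\up}$. It follows that $C-C^\circ$ has the sign of
$\Psi(u)$, that $U(0,1)$ has the opposite sign, and that
\[
\sup|U-U^\circ|\le|C-C^\circ|\le|\Psi(u)|/\delta=O(h^2).
\]
By \eqref{eq:signs}, for small $h$ and every $u$ we have $U(1,1)>0$ and
$U(z,n)\le-d_1/8$ for $n\ge2$. So $\sigma_u$ is optimal at every state except
possibly $(0,1)$.

At that state, $U>0$ when $u=0$ and $U<0$ when $u=1$. Hence $\sigma_0$ and $\sigma_1$
are strict equilibria. By the continuity in Lemma~\ref{lem:tuple}, $U(0,1)=0$ for
some $u\in(0,1)$, which gives a third equilibrium. Finally,
\[
\delta C=\delta C^\circ+O(h^2)=\frac{f(1)-\delta v_0}2-\frac{\kappa d_1}4+O(h^2),
\]
and \eqref{eq:kappa} gives the stated difference of payoffs.
\end{proof}
\end{appendices}

\end{document}
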